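\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Rea}{\mathcal R_p}
\newcommand{\der}{{\rm D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\rank}{{\rm rank}\,}
\newcommand{\graph}{{\rm gph}\,}

\title{\bf Convexity of the images of small $L^p$ balls through nonlinear control systems: the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Polyak convexity principle, a control-affine system with controllable linearization has convex reachable sets when its controls range over a small ball of $L^p$, with $1<p\le 2$. For $p>2$ that principle is false. It is proved here that the convexity of reachable sets nevertheless persists up to a critical exponent, and this exponent is computed. At an equilibrium with controllability index $\mu$, small reachable sets are convex in every system of coordinates if and only if $(\mu-2)(p-2)<1$. For $p=\infty$, they are so if and only if the system is planar or fully actuated. Along an arbitrary trajectory, a sharp rank condition takes the place of this inequality. As an application, the Pontryagin maximum principle is shown to characterize the global solutions of a class of nonconvex set-valued control problems.
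\end{abstract}

\noindent{\bf Keywords:} Polyak convexity principle, reachable set, control-affine system, controllability index, switching function, set-valued optimization.

\medskip
\noindent{\bf Mathematics Subject Classification:} 93B03, 49J53, 49K15, 52A20.

\section{Introduction}

When the reachable set of a control system is convex, necessary optimality conditions tend to become sufficient, and the set can be recovered from its supporting hyperplanes. For linear systems, convexity is granted by the Lyapunov theorem \cite{Lyap40}. For nonlinear systems, the main general tool is the Polyak convexity principle \cite{Poly01}: a ${\rm C}^{1,1}$ mapping between Hilbert spaces sends small balls around a regular point onto convex sets. Polyak deduced from it that reachable sets are convex under small $L^2$ bounds on the controls \cite{Poly04}. Developments in the $L^2$ setting include \cite{Guse20,Osip23}.

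The principle was extended to Banach spaces with a second order modulus of convexity in \cite{BBPP12,Uder13}, and then, by Uderzo, to perturbed convex multifunctions \cite{Uder15} and to uniformly convex sets \cite{Uder17}. The paper \cite{Uder15} is the starting point of the present one. All these extensions balance a quadratic error of the mapping against a quadratic rotundity of the ball. Hence they cover $L^p$ for $1<p\le2$ and stop there. Answering a question of Polyak, Rei{\ss}ig \cite[Example 3.4]{Reis07} showed that the principle fails for every $p>2$, already in dimension two.

What is known about reachable sets beyond $p=2$ is more special. For finite $p$, their boundary controls are described in \cite{Guse24}. For $p=\infty$, there are small-time convexity theorems for strongly convex velocity sets \cite{Plis75} and for planar systems \cite{ColNgu13}; the latter paper also contains counterexamples. Strong convexity for linear systems is studied in \cite{Bala22}, and convex hulls for fully actuated systems in \cite{LeBoPa23}. No convexity criterion for nonlinear systems with $2<p<\infty$ seems to be available.

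The present paper determines the exponents for which Polyak's theorem on reachable sets is true. The answer depends on the linearized system as well as on the space. At an equilibrium whose linearization has controllability index $\mu$, the images of small $L^p$ balls are convex in every system of coordinates exactly when
$$
 (\mu-2)(p-2)<1 .
$$
Thus every finite $p$ is admissible if $\mu\le2$, as for fully actuated mechanical systems, and otherwise the critical exponent is $2+1/(\mu-2)$. The transition can be complete. For the equation $y'''=y^2+u$, small reachable sets are convex in all smooth coordinates if $1<p<3$, and in no smooth coordinates if $p\ge3$.

The proof starts from the fact that the end-point mapping is smooth in the $L^1$ norm. So the $L^p$ ball needs to be rotund only with respect to that norm, and only at Pontryagin extremals. This rotundity is governed by the integral of a negative power of the switching function. The main difficulty is that the switching functions of the nonlinear system have few derivatives, and solve a non-Lipschitz equation. Below the critical exponent, they turn out to be close to polynomials at every scale, which suffices to bound the integral. At and above the critical exponent, a fixed point argument shows that convexity would produce a maximizer violating a second order necessary condition.

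The paper is arranged as follows. Section \ref{Sect:2} collects the facts needed about end-point mappings and proves the estimates for switching functions. Section \ref{Sect:3} contains the convexity theorem, its converse, and the resulting formula for the critical exponent. Section \ref{Sect:4} gives an application to set-valued optimization.

\section{Tools from nonlinear analysis}\label{Sect:2}

\subsection{End-point mappings and their extremals}

The symbol $|\cdot|$ denotes both the Euclidean norm and the Lebesgue measure, and $\Sp$ is the unit sphere of $\R^d$. Fix $T>0$ and $p\in(2,\infty]$. The closed unit ball of $L^p=L^p([0,T];\R^m)$ is denoted by $\B_p$, and $\langle\ph,h\rangle=\int_0^T\ph\cdot h\,dt$. Set
$$
 \alpha=\frac{p-2}{p-1}\qquad(\alpha=1\ \hbox{ if } p=\infty),
$$
so that the conjugate exponent of $p$ is $q=2-\alpha$. The case $(p,m)=(\infty,1)$ needs separate treatment and is called the {\em bang-bang case}. Define
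$$
 N=2\ \hbox{ in the bang-bang case},\qquad N=\lceil1/\alpha\rceil\ \hbox{ otherwise}.
$$

Consider the system
\begin{equation}\label{eq:sys}
 \dot x=f(t,x)+G(t,x)u,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $f$ and $G$ are of class ${\rm C}^\infty$. Its solution is denoted by $x_u$. The solution $\bar x$ corresponding to $u=0$ is assumed to exist on $[0,T]$. Put $z_0=\bar x(T)$, let $\psi$ be a ${\rm C}^\infty$ mapping from a neighbourhood of $z_0$ into $\R^d$, and let $C=\der\psi(z_0)$. If $d=n$ and $C$ is invertible, $\psi$ is called a {\em chart}. The objects under study are
$$
 F(u)=\psi(x_u(T)),\qquad \Rea(\eps)=F(\eps\B_p).
$$
Throughout the paper, $\der F(0)$ is assumed to be onto and $\eps>0$ is small. The letter $M$ denotes positive constants, which may change from line to line, but do not depend on $\eps$, on the control, or on the covector $\eta$ appearing below.

It is convenient to remove the drift in the usual way (see \cite{AgrSac04}). Let $P_t(x)$ be the value at time $T$ of the uncontrolled solution through $(t,x)$. Then $z(t)=P_t(x_u(t))$ satisfies
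$$
 \dot z=H(t,z)u,\qquad z(0)=z_0,\qquad z(T)=x_u(T),
$$
where the smooth mapping $H$ is defined near $[0,T]\times\{z_0\}$ by $H(t,P_t(x))=\der P_t(x)G(t,x)$. Put
$$
 B(t)=H(t,z_0),\qquad \bar\ph_\eta(t)=B(t)^\top C^\top\eta .
$$
By the implicit function theorem, applied to the integral equation for $z$, the mapping $F$ is of class ${\rm C}^\infty$ near the origin {\em of $L^1$}. In particular, $\der F$ and $\der^2F$ are bounded and continuous there. Two iterations of the integral equation give
\begin{equation}\label{eq:kernel}
 \der^2F(0)[h,h]=2\iint_{s<t}K(s,t)[h(s),h(t)]\,ds\,dt,
\end{equation}
with the continuous kernel
$$
 K(s,t)[v,w]=C\,\der_z\big(H(t,z)w\big)\big|_{z_0}B(s)v+\der^2\psi(z_0)[B(s)v,B(t)w].
$$
Set $Q_t(v)=K(t,t)[v,v]$. This is the acceleration, read through $\psi$, of the integral curve of $H(t,\cdot)v$ at $z_0$. In other words, it is the second order response to an impulse $v$ at time $t$.

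Given $\eps$ and $(u,\eta)\in\B_p\times\Sp$, let $(z,\lambda)$ solve
\begin{equation}\label{eq:ham}
\begin{aligned}
 \dot z&=\eps H(t,z)u, & z(0)&=z_0,\\
 \dot\lambda&=-\eps\,[\der_z(H(t,z)u)]^\top\lambda,\qquad & \lambda(T)&=\der\psi(z(T))^\top\eta .
\end{aligned}
\end{equation}
By the Arzel\`a--Ascoli theorem, if $u_i\to u$ weakly$^*$ in $\B_p$ and $\eta_i\to\eta$, the corresponding solutions converge uniformly. Consequently, $\Rea(\eps)$ is compact. The {\em switching function} of $(u,\eta)$ is $\ph=H(t,z)^\top\lambda$. It satisfies
$$
 \eta\cdot\der F(\eps u)h=\langle\ph,h\rangle,\qquad\forall h\in L^1.
$$
More generally, set $\ph_j=(\partial_t^jH)(t,z)^\top\lambda$, so that $\ph_0=\ph$. From (\ref{eq:ham}) one obtains, for $j=0,\dots,N$,
\begin{gather}
 |z-z_0|+|\lambda-C^\top\eta|+|\ph_j-\bar\ph_\eta^{(j)}|\le M\eps,\label{eq:close}\\
 |\dot\ph_j-\ph_{j+1}|\le M\eps|u|\quad\hbox{a.e.}\label{eq:chain}
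\end{gather}
If $m=1$, the terms of $\dot\ph$ containing $u$ cancel, and $\dot\ph=\ph_1$. Since $\der F(0)$ is onto, no $\bar\ph_\eta$ vanishes identically. Therefore the number $r=\|\ph\|_q$ satisfies $1/M\le r\le M$.

\begin{definition}
A pair $(u,\eta)\in\B_p\times\Sp$ is an {\em extremal} if $u$ maximizes $\langle\ph,\cdot\rangle$ over $\B_p$. It is a {\em maximizer} if $u$ maximizes $\eta\cdot F(\eps\,\cdot)$ over $\B_p$.
\end{definition}

Extremality is the Pontryagin condition, and every maximizer is an extremal. By the equality case of the H\"older inequality, an extremal satisfies
\begin{equation}\label{eq:u}
 u=r^{\alpha-1}|\ph|^{-\alpha}\ph\ \hbox{ a.e. on }\{\ph\ne0\},\qquad |u|\le M|\ph|^{1-\alpha}\ \hbox{ a.e.},
\end{equation}
with the convention $0^0=1$. In particular, extremal controls are uniformly bounded. The following form of the maximum principle is standard.

\begin{lemma}\label{lem:pmp}
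If $u\in\B_p$ and $F(\eps u)$ is a boundary point of $\Rea(\eps)$, then $(u,\eta)$ is an extremal for some $\eta\in\Sp$. In particular, $F(0)\in\inte\Rea(\eps)$.
\end{lemma}

\begin{proof}
If there is no such $\eta$, the convex set $\der F(\eps u)(\B_p-u)$ contains a simplex $\Sigma$ with $0\in\inte\Sigma$. Choose an affine mapping $w:\Sigma\to\B_p-u$ with $\der F(\eps u)w(\xi)=\xi$. As $s\downarrow0$, the mappings
$$
 \xi\mapsto\frac{F(\eps u+\eps s\,w(\xi))-F(\eps u)}{\eps s}
$$
converge uniformly on $\Sigma$ to the identity. By the Brouwer theorem, their images eventually contain a neighbourhood of $0$. Hence $F(\eps u)$ is an interior point. Finally, $(0,\eta)$ is never an extremal, because $r>0$.
\end{proof}

\subsection{Rotundity of $L^p$ balls in the $L^1$ norm}

For an interval $J\subseteq[0,T]$, define
$$
 \Lambda_J(\ph)=
 \begin{cases}
 \displaystyle\sup_{\sigma>0}\ \sigma^{-1}\big|\{t\in J:\ |\ph(t)|\le\sigma\}\big| &\hbox{in the bang-bang case},\\[2mm]
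 \displaystyle\int_J|\ph(t)|^{-\alpha}\,dt &\hbox{otherwise}.
 \end{cases}
$$
This quantity is subadditive in $J$. When $J=[0,T]$ the subscript is omitted. The next lemma shows that $1/\Lambda(\ph)$ can replace the constant of a second order modulus of convexity. In the bang-bang case this growth estimate is well known (compare \cite{Felg03}).

\begin{lemma}\label{lem:growth}
If $(u,\eta)$ is an extremal and $\Lambda(\ph)<\infty$, then
$$
 \langle\ph,u-v\rangle\ge\frac{r^{1-\alpha}}{8\Lambda(\ph)}\,\|u-v\|_1^2,\qquad\forall v\in\B_p .
$$
\end{lemma}

\begin{proof}
Notice that $\ph\ne0$ a.e. If $p<\infty$, the convexity of $s\mapsto s^{p/2}$ gives
$$
 |v|^p\ge|u|^p+p|u|^{p-2}u\cdot(v-u)+\tfrac p2|u|^{p-2}|v-u|^2 .
$$
Here $|u|^{p-2}u=\ph/r$ and $|u|^{p-2}=(|\ph|/r)^\alpha$. Since $\|v\|_p\le1=\|u\|_p$, integration yields
$$
 \langle\ph,u-v\rangle\ge\frac{r^{1-\alpha}}2\int_0^T|\ph|^\alpha|u-v|^2dt .
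$$
The same inequality holds for $p=\infty$, because $u\cdot(u-v)\ge|u-v|^2/2$ when $|v|\le1=|u|$. Outside the bang-bang case, the Cauchy--Schwarz inequality completes the proof. In the bang-bang case, for every $\sigma>0$,
$$
 \langle\ph,u-v\rangle=\int_0^T|\ph|\,|u-v|\,dt\ge\sigma\big(\|u-v\|_1-2\Lambda(\ph)\sigma\big),
$$
and it suffices to take $\sigma=\|u-v\|_1/(4\Lambda(\ph))$.
\end{proof}

\subsection{Negative powers of switching functions}

Sublevel estimates for smooth functions with a nonvanishing derivative of some order are classical (see, for instance, \cite{KleMar98}). They do not apply here, because the functions $\ph_j$ are only approximate derivatives of $\ph$. The next lemma obtains the required bound by a stopping-time argument. It uses the Remez inequality \cite[Section 5.1]{BorErd95}: if $P$ is a polynomial of degree at most $k$, and $Z$ is a subset of positive measure of an interval $I$, then
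\begin{equation}\label{eq:remez}
 \max_I|P|\le\big(4|I|/|Z|\big)^k\sup_Z|P| .
\end{equation}
Taking scalar products with unit vectors, one sees that (\ref{eq:remez}) also holds for vector polynomials.

\begin{lemma}\label{lem:key}
Let $k\ge1$ be an integer with $k\alpha<1$, and let $L>0$. Let $\ph_0,\dots,\ph_k$ be absolutely continuous functions from a compact interval $J$ into $\R^m$, such that a.e.
$$
 \frac1L\le\max_{j\le k}|\ph_j|,\qquad|\dot\ph_k|\le L,\qquad
 |\dot\ph_j-\ph_{j+1}|\le L|\ph_0|^{1-\alpha}\quad(j<k).
$$
Then $\int_J|\ph_0|^{-\alpha}dt$ is bounded by a constant depending only on $k$, $m$, $\alpha$, $L$ and $|J|$.
\end{lemma}

\begin{proof}
The constants $c_i>0$ below depend only on $k,m,\alpha,L$. Fix $\theta\in(0,1/4]$ with $11\,\theta^{1/k-\alpha}\le1/2$. For an interval $I=[a,a+\ell]\subseteq J$, with $0<\ell\le1$, put
$$
 S_I=\max_I|\ph_0|,\qquad P(t)=\sum_{j=0}^k\ph_j(a)\frac{(t-a)^j}{j!}.
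$$
Successive integration, from $j=k$ down to $j=0$, gives
\begin{equation}\label{eq:taylor}
 \max_I|\ph_0-P|\le c_1\big(\ell^{k+1}+\ell S_I^{1-\alpha}\big).
\end{equation}
By scaling and the equivalence of norms on polynomials, $\max_I|P|\ge2c_2\ell^k$. If $S_I<c_2\ell^k$, then (\ref{eq:taylor}) implies $c_2\ell^k\le c_3\ell^{k+1-k\alpha}$. Since $k\alpha<1$, this is impossible for small $\ell$. Thus $S_I\ge c_2\ell^k$, and then the right side of (\ref{eq:taylor}) is at most $c_4\ell^{1-k\alpha}S_I$. Consequently, there is $\ell_0>0$, depending only on $k,m,\alpha,L$, such that
\begin{equation}\label{eq:scale}
 S_I\ge c_2|I|^k,\qquad\max_I|\ph_0-P|\le\theta S_I,\qquad\hbox{whenever }|I|\le\ell_0 .
\end{equation}

For such an interval, set
$$
 \omega(I)=|I|\,S_I^{-\alpha},\qquad Z_I=\{t\in I:\ |P(t)|\le2\theta S_I\}.
$$
Outside $Z_I$ one has $|\ph_0|\ge\theta S_I$, so that
\begin{equation}\label{eq:outside}
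 \int_{I\setminus Z_I}|\ph_0|^{-\alpha}dt\le\theta^{-\alpha}\omega(I).
\end{equation}
By (\ref{eq:scale}), $\max_I|P|\ge3S_I/4$. Hence $Z_I\ne I$, and (\ref{eq:remez}) gives $|Z_I|\le11\,\theta^{1/k}|I|$. The set $Z_I$ has finitely many components. Call those of positive length the children of $I$. Each child $I'$ has an endpoint at which $|P|=2\theta S_I$, and therefore $S_{I'}\ge\theta S_I$. Summing over the children, one finds
$$
 \sum|I'|\le\frac{|I|}2,\qquad
 \sum\omega(I')\le11\,\theta^{1/k-\alpha}\omega(I)\le\frac{\omega(I)}2 .
$$

Now repeat the construction in each child, with its own polynomial, and continue in this way. By the first inequality, almost every point of $I$ lies in $I'\setminus Z_{I'}$, where $I'$ is $I$ or one of its descendants. By the second inequality and (\ref{eq:outside}),
$$
 \int_I|\ph_0|^{-\alpha}dt\le2\theta^{-\alpha}\omega(I)\le2(\theta c_2)^{-\alpha}|I|^{1-k\alpha}.
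$$
It remains to divide $J$ into $\lceil|J|/\ell_0\rceil$ equal intervals.
\end{proof}

\begin{definition}
A time $t\in[0,T]$ is a {\em flat zero} for $\eta\in\Sp$ if $\bar\ph_\eta^{(j)}(t)=0$ for $j=0,\dots,N-1$.
\end{definition}

In what follows, a neighbourhood of a time is a compact interval, which is a neighbourhood relative to $[0,T]$.

\begin{lemma}\label{lem:nonflat}
Suppose that $t_1$ is not a flat zero for $\eta_0\in\Sp$. Then there exist $\delta>0$ and a neighbourhood $J$ of $t_1$ such that $\Lambda_J(\ph)\le M$, for every $\eps\le\delta$ and every extremal $(u,\eta)$ with $|\eta-\eta_0|\le\delta$.
\end{lemma}

\begin{proof}
By (\ref{eq:close}), one can choose $j<N$, $J$ and $\delta$ so that $|\ph_j|\ge1/M$ on $J$. If $j=0$, the bound is immediate. This covers the case $p=\infty$, $m\ge2$, in which $N=1$. If $p<\infty$, then $k=N-1$ satisfies $k\ge1$ and $k\alpha<1$, and Lemma \ref{lem:key} applies by (\ref{eq:chain}) and (\ref{eq:u}). In the bang-bang case with $j=1$, the scalar function $\ph$ is monotone on $J$, with $|\dot\ph|\ge1/M$, and the bound follows.
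\end{proof}

\subsection{A second order condition for maximizers}

Near a flat zero, $\Lambda_J$ can still be bounded for maximizers, provided that the nonlinearity has the appropriate sign.

\begin{definition}
A time $t$ is {\em positive} for $\eta_0\in\Sp$ if $\eta_0\cdot Q_t(v)>0$ holds for some $v\in\R^m$ when $p<\infty$, and for every $v\ne0$ when $p=\infty$.
\end{definition}

\begin{lemma}\label{lem:second}
Let $t_1$ be a zero of $\bar\ph_{\eta_0}$ which is positive for $\eta_0$. Then there exist $\delta>0$ and a neighbourhood $J$ of $t_1$ such that $\Lambda_J(\ph)\le M/\eps$, for every $\eps\le\delta$ and every maximizer $(u,\eta)$ with $|\eta-\eta_0|\le\delta$.
\end{lemma}

\begin{proof}
Let $V$ consist of one unit vector $v$ with $\eta_0\cdot Q_{t_1}(v)>0$ if $p<\infty$, and of all unit vectors if $p=\infty$. Take $\kappa>0$ with $\eta_0\cdot Q_{t_1}\ge3\kappa$ on $V$. By (\ref{eq:kernel}) and the continuity of $K$ and $\der^2F$, one can choose $J$ and $\delta$ so that
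\begin{equation}\label{eq:pos}
 \eta\cdot\der^2F(\eps w)[h,h]\ge2\kappa\|h\|_1^2,\qquad\forall w\in\B_p,
\end{equation}
whenever $h$ vanishes outside $J$ and, for a single $v\in V$, satisfies $\big|h(t)-|h(t)|v\big|\le\delta|h(t)|$ a.e. Fix $\sigma>0$. There are three cases.

{\em Case $p<\infty$.} Let $h=(|\ph|+\sigma)^{-\alpha}\mathbf 1_J\,v$ and $u_s=(u+sh)/\|u+sh\|_p$. The functions $u$ and $h$ are bounded and $|\cdot|^p$ is of class ${\rm C}^2$. Therefore
$$
 \|u+sh\|_p^p=1+pas+\tfrac p2bs^2+o(s^2),
$$
where $a=\langle\ph,h\rangle/r$ and
$$
 0\le b\le(p-1)\int_0^T|u|^{p-2}|h|^2dt\le M\int_0^T|\ph|^\alpha|h|^2dt\le M\|h\|_1 .
$$
It follows that
$$
 u_s-u=s(h-au)+o(s),\qquad\langle\ph,u_s-u\rangle\ge-\tfrac12rbs^2+o(s^2).
$$
Expanding the inequality $\eta\cdot F(\eps u_s)\le\eta\cdot F(\eps u)$ to second order, one gets
$$
 \eps\,\eta\cdot\der^2F(\eps u)[h-au,h-au]\le rb\le M\|h\|_1 .
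$$
Now $\|au\|_1\le M\|h\|_1\max_J|\ph|$. Since $\bar\ph_{\eta_0}(t_1)=0$, the last factor can be made as small as desired by reducing $J$ and $\delta$. By (\ref{eq:pos}), the left side is then at least $\eps\kappa\|h\|_1^2$. Thus $\|h\|_1\le M/\eps$, and the assertion follows as $\sigma\downarrow0$.

{\em Case $p=\infty$, $m\ge2$.} Choose a measurable unit vector $e(t)$ orthogonal to $u(t)$, and hence to $\ph(t)$. Split $J$ into measurable sets, on each of which $e$ stays within $\delta$ of one unit vector. Their number depends only on $\delta$ and $m$. For such a set $E$, put
$$
 h=\frac{\mathbf 1_E\,e}{|\ph|+\sigma},\qquad u_s=\frac{u+sh}{\sqrt{1+s^2|h|^2}}\in\B_\infty .
$$
Then $u_s-u=sh+o(s)$ and $\langle\ph,u_s-u\rangle\ge-s^2\|h\|_1/2$. The same expansion gives $2\eps\kappa\|h\|_1^2\le\|h\|_1$. It remains to let $\sigma\downarrow0$ and to sum over the sets $E$.

{\em Bang-bang case.} Split $\{t\in J:|\ph(t)|\le\sigma\}$ into the set $E_+$ where $u\ge0$ and the set $E_-$ where $u<0$. For $h=\mp\mathbf 1_{E_\pm}$ one has $u+h\in\B_\infty$. The Taylor formula and (\ref{eq:pos}) give
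$$
 0\ge\eta\cdot\big(F(\eps u+\eps h)-F(\eps u)\big)\ge-\eps\sigma|E_\pm|+\eps^2\kappa|E_\pm|^2 .
$$
Hence $|E_\pm|\le\sigma/(\eps\kappa)$, as required.
\end{proof}

\section{The main result}\label{Sect:3}

The critical exponent is obtained in Theorem \ref{thm:main} from two theorems, which are valid along an arbitrary trajectory. The first is a convexity principle for $p>2$.

\begin{theorem}\label{thm:convex}
Let $2<p\le\infty$ and suppose that
\begin{equation}\label{eq:rank}
 \rank\big[CB(t),\,CB'(t),\dots,CB^{(N-1)}(t)\big]=d,\qquad\forall t\in[0,T].
\end{equation}
Then there exist positive $\eps_0$, $\gamma$ and $\rho$ such that, for every $\eps\in(0,\eps_0]$:

\noindent (a) every extremal $(u,\eta)$ is a maximizer, and
$$
 \eta\cdot\big(F(\eps u)-F(\eps v)\big)\ge\gamma\eps\|u-v\|_1^2,\qquad\forall v\in\B_p;
$$

\noindent (b) $\Rea(\eps)$ is convex, and is an intersection of closed balls of radius $\rho\eps$.
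\end{theorem}

\begin{proof}
Condition (\ref{eq:rank}) says that no $\eta\in\Sp$ has a flat zero. By Lemma \ref{lem:nonflat} and the compactness of $[0,T]$ and $\Sp$, one has $\Lambda(\ph)\le M$ for all extremals and all small $\eps$. Lemma \ref{lem:growth} then provides $\gamma>0$ such that
\begin{equation}\label{eq:lingrowth}
 \langle\ph,u-v\rangle\ge2\gamma\|u-v\|_1^2,\qquad\forall v\in\B_p .
\end{equation}
Since $\der^2F$ is bounded near the origin of $L^1$,
$$
 \eta\cdot\big(F(\eps u)-F(\eps v)\big)\ge\eps\langle\ph,u-v\rangle-M\eps^2\|u-v\|_1^2 .
$$
This proves (a) for small $\eps$.

Let $y=F(\eps u)$ be a boundary point of $\Rea(\eps)$, and let $\eta$ be given by Lemma \ref{lem:pmp}. By (a) and the estimate $|F(\eps u)-F(\eps v)|\le M\eps\|u-v\|_1$, there is a constant $\rho$ such that
$$
 \eta\cdot(y-y')\ge\frac{|y-y'|^2}{2\rho\eps},\qquad\forall y'\in\Rea(\eps).
$$
This means that $\Rea(\eps)$ lies in the ball with centre $y-\rho\eps\eta$ and radius $\rho\eps$. Given a point $b\notin\Rea(\eps)$, choose $y$ on the segment from $F(0)$ to $b$. The corresponding ball has $F(0)$ in its interior and $y$ on its boundary, so it does not contain $b$. This proves (b).
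\end{proof}

The second theorem shows that flat zeros destroy convexity, for all small radii at once. To state it, put
$$
 W_t(z)=\big[H(t,z),\,\partial_tH(t,z),\dots,\partial_t^{N-1}H(t,z)\big].
$$

\begin{theorem}\label{thm:nonconvex}
Let $2<p\le\infty$, let $\psi$ be a chart, and let $t_0$ be a flat zero for $\eta_0\in\Sp$. Suppose that:

\noindent (i) either $t_0=0$, or $W_{t_0}(z)$ has constant rank near $z_0$;

\noindent (ii) $t_0$ is positive for $\eta_0$ and, if $t_0<T$, so is every other flat zero for $\eta_0$.

\noindent Then there exists $\eps_0>0$ such that $\Rea(\eps)$ is nonconvex for every $\eps\in(0,\eps_0]$.
\end{theorem}

\begin{proof}
{\em Step 1. For small $\eps$ and $\eta$ near $\eta_0$, the value $(z(t_0),\lambda(t_0))$ of a maximizer $(u,\eta)$ is determined by $\eta$ and $F(\eps u)$.}

Let $(u,\eta)$ and $(\tilde u,\eta)$ be maximizers with $F(\eps u)=F(\eps\tilde u)$, and put $\Delta=|z-\tilde z|+|\lambda-\tilde\lambda|$. Since $\psi$ is injective near $z_0$, one has $\Delta(T)=0$. This settles the case $t_0=T$. If $t_0<T$, then by (ii) either Lemma \ref{lem:nonflat} or Lemma \ref{lem:second} applies at each time. By compactness,
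\begin{equation}\label{eq:global}
 \Lambda(\ph)+\Lambda(\tilde\ph)\le M/\eps .
\end{equation}
In particular, $\ph$ and $\tilde\ph$ are nonzero a.e.

Consider first the cases other than the bang-bang one. For nonzero $\xi,\xi'\in\R^m$,
$$
 \big||\xi|^{-\alpha}\xi-|\xi'|^{-\alpha}\xi'\big|\le M|\xi|^{-\alpha}|\xi-\xi'| .
$$
Indeed, if $|\xi-\xi'|\le|\xi|/2$, this follows from the mean value theorem. Otherwise the left side is at most $M|\xi-\xi'|^{1-\alpha}$, which again suffices. Moreover, $|\ph-\tilde\ph|\le M\Delta$ and $|r-\tilde r|\le M\max\Delta$. Hence (\ref{eq:u}) gives
$$
 |u-\tilde u|\le M|\ph|^{-\alpha}\Delta+M\max\Delta ,
$$
and (\ref{eq:ham}) yields
$$
 \Delta(t)\le M\eps\int_t^T|\ph|^{-\alpha}\Delta\,ds+M\eps\max\Delta .
$$
By (\ref{eq:global}) and the Gronwall inequality, $\max\Delta\le M\eps\max\Delta$. Thus $\Delta\equiv0$ for small $\eps$.

In the bang-bang case, suppose that $\Delta(\tau)=0$. Let $I=[\tau-\ell,\tau]\subseteq[0,T]$ and $\Delta_I=\max_I\Delta$. Since $\dot\ph=\ph_1$, one has $|\ph-\tilde\ph|\le M\ell\Delta_I$ on $I$. The controls $u={\rm sign}\,\ph$ and $\tilde u={\rm sign}\,\tilde\ph$ differ only where $|\ph|\le|\ph-\tilde\ph|$. So (\ref{eq:global}) gives $\eps\int_I|u-\tilde u|\le M\ell\Delta_I$, and (\ref{eq:ham}) gives $\Delta_I\le M\ell\Delta_I$. Thus $\Delta_I=0$ if $\ell<1/M$. Finitely many such steps, starting from $\tau=T$, show that $\Delta\equiv0$.

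\smallskip
{\em Step 2. If $\eps$ is small and $\Rea(\eps)$ is convex, there is a maximizer, with $\eta$ near $\eta_0$, such that}
\begin{equation}\label{eq:exact}
 \ph_0(t_0)=\dots=\ph_{N-1}(t_0)=0 .
\end{equation}

Since $t_0$ is a flat zero, $C^\top\eta_0\in\ker W_{t_0}(z_0)^\top$. If $t_0=0$, set $\nu(z)\equiv C^\top\eta_0$. Otherwise, let $\nu(z)$ be the orthogonal projection of $C^\top\eta_0$ onto $\ker W_{t_0}(z)^\top$. By (i), $\nu$ is continuous near $z_0$, and $\nu(z_0)=C^\top\eta_0$. In both cases, every solution of (\ref{eq:ham}) satisfies
\begin{equation}\label{eq:nu}
 W_{t_0}(z(t_0))^\top\nu(z(t_0))=0 ;
\end{equation}
for $t_0=0$ this is because $z(0)=z_0$.

Let $U\subset\R^n$ be a small closed ball centred at $\eta_0$. For $\xi\in U$, let $y(\xi)$ be the nearest point of $\Rea(\eps)$ to $F(0)+\xi$, and set
$$
 \zeta(\xi)=F(0)+\xi-y(\xi),\qquad\eta(\xi)=\zeta(\xi)/|\zeta(\xi)| .
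$$
By convexity, $y$ is well defined and continuous, and $(u,\eta(\xi))$ is a maximizer for every $u\in\B_p$ with $F(\eps u)=y(\xi)$. Since $\zeta(\xi)=\xi+O(\eps)$, the radius of $U$ can be fixed, independently of small $\eps$, so that Step 1 and Lemma \ref{lem:second} at $t_0$ apply to all $\eta(\xi)$.

By Step 1, $(z(t_0),\lambda(t_0))$ is a single-valued function of $\xi$. It is continuous. Indeed, if $\xi_i\to\xi$, every subsequence of corresponding controls has a further subsequence converging weakly$^*$ to a control corresponding to $\xi$, and the solutions of (\ref{eq:ham}) then converge uniformly. Hence
$$
 \Theta(\xi)=(C^\top)^{-1}\big(|\zeta(\xi)|\,\lambda(t_0)-\nu(z(t_0))\big)
$$
is continuous on $U$. By (\ref{eq:close}), $\Theta(\xi)=\xi-\eta_0+o(1)$ as $\eps\to0$, uniformly in $\xi$. For small $\eps$, the mapping $\xi\mapsto\xi-\Theta(\xi)$ therefore sends $U$ into itself. By the Brouwer theorem, $\Theta$ has a zero. At that zero, (\ref{eq:nu}) gives (\ref{eq:exact}).

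\smallskip
{\em Step 3. No such maximizer exists.}

By Lemma \ref{lem:second}, $\Lambda_J(\ph)<\infty$ for a neighbourhood $J$ of $t_0$. In the bang-bang case, $\dot\ph=\ph_1$ is Lipschitz continuous, so (\ref{eq:exact}) gives $|\ph(t)|\le M|t-t_0|^2$. Then $\Lambda_J(\ph)=\infty$, a contradiction.

In the other cases, let $S$ be the maximum of $|\ph(t)|$ for $|t-t_0|\le\ell$, where $\ell\le1$. Successive integration of (\ref{eq:chain}) from $t_0$, together with (\ref{eq:u}) and (\ref{eq:exact}), gives
$$
 S\le M\big(\ell^N+\ell S^{1-\alpha}\big).
$$
Thus either $S\le2M\ell^N$ or $S^\alpha\le2M\ell$. Since $N\alpha\ge1$, both alternatives imply $|\ph(t)|^\alpha\le M|t-t_0|$ near $t_0$. Again $\Lambda_J(\ph)=\infty$. This contradiction shows that $\Rea(\eps)$ is not convex.
\end{proof}

The two theorems together give the main result of the paper.

\begin{theorem}[critical exponent]\label{thm:main}
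Let $2<p\le\infty$. Suppose that:

\noindent (i) system (\ref{eq:sys}) is autonomous and $f(x_0)=0$;

\noindent (ii) the pair $A=\der f(x_0)$, $B_0=G(x_0)$ is controllable, and $\rank B_0=m$.

\noindent Let $\mu$ be the least integer with $\rank[B_0,AB_0,\dots,A^{\mu-1}B_0]=n$. Then, for any fixed $T>0$, the following assertions are equivalent:

\noindent (a) in every chart, $\Rea(\eps)$ is convex for all sufficiently small $\eps$;

\noindent (b) in every chart, $\Rea(\eps)$ is convex for some sequence of radii $\eps\downarrow0$;

\noindent (c) either $p<\infty$ and $(\mu-2)(p-2)<1$, or $p=\infty$ and $n\in\{m,2\}$.
\end{theorem}

\begin{proof}
Here $B(t)=e^{(T-t)A}B_0$. So, in any chart, (\ref{eq:rank}) is equivalent to $\mu\le N$. For $p<\infty$, this means $\mu-1<1/\alpha=1+1/(p-2)$. For $p=\infty$, it means $n=m$ if $m\ge2$, and $n\le2$ if $m=1$. Thus (c) is equivalent to (\ref{eq:rank}), and implies (a) by Theorem \ref{thm:convex}. Clearly, (a) implies (b).

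If (c) fails, then $\mu>N$, and $t_0=0$ is a flat zero for some $\eta_0\in\Sp$ in the identity chart. Consider the chart
\begin{equation}\label{eq:chart}
 \psi(z)=z+\beta|z-z_0|^2\eta_0 .
\end{equation}
It leaves $\bar\ph_{\eta_0}$ unchanged and adds $2\beta|B(t)v|^2$ to $\eta_0\cdot Q_t(v)$. Since $B(t)$ is injective, every time is positive for $\eta_0$ when $\beta$ is large. By Theorem \ref{thm:nonconvex}, (b) fails.
\end{proof}

\begin{remark}
$(r_1)$ For $1<p\le2$, the inequality in (c) is automatic, and (a) holds by \cite{BBPP12,Uder13}. Theorem \ref{thm:main} is therefore valid for all $p\in(1,\infty]$.

$(r_2)$ Along a general trajectory, no weaker condition on the linearization can replace (\ref{eq:rank}). Let $d=n$, let $B(t)$ be injective for all $t$, and suppose that (\ref{eq:rank}) fails. For the system $\dot z=B(t)u$, the matrix $W_t(z)$ does not depend on $z$. Hence Theorem \ref{thm:nonconvex} applies to it in the chart (\ref{eq:chart}).

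$(r_3)$ For $d=n$ and injective $B(t)$, condition (\ref{eq:rank}) has a geometric meaning. It holds exactly when the linearized reachable set $\der F(0)\B_p$ is an intersection of balls of equal radius. One implication is Theorem \ref{thm:convex} for the linear system. Conversely, by the Polyak principle, a chart sends an intersection of small balls containing $z_0$ onto a convex set. This rules out the situation in $(r_2)$.

$(r_4)$ A change of coordinates is usually not needed to lose convexity. Let $\psi$ be the identity, let $n>mN$, and let $p<\infty$ or $m=1$. Suppose that, for some $v$, the vector $Q_T(v)$ and the $mN$ columns of $W_T(z_0)$ are linearly independent. This is an open and dense condition on the jet of $(f,G)$ at $(T,z_0)$. Then Theorem \ref{thm:nonconvex} applies with $t_0=T$. On the other hand, linear systems show that (\ref{eq:rank}) is not necessary for convexity in one particular chart. Such exceptional pairs of systems and charts are not classified here.
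\end{remark}

From the critical exponent on, it may happen that no chart restores convexity.

\begin{example}
Let $n\ge3$ and consider
$$
 y^{(n)}=y^2+u,\qquad x=(y,y',\dots,y^{(n-1)}),\qquad x_0=0 .
$$
Here $m=1$ and $\mu=n$. If $1<p<2+1/(n-2)$, small reachable sets are convex in every chart. Let now $2+1/(n-2)\le p\le\infty$, so that $N\le n-1$, and let $\psi$ be any chart.

The entries of $B(t)$ are $(T-t)^j/j!$, for $j=n-1,\dots,0$. Given $\tau\in(0,T)$, put $t_0=T-\tau$ and $g(t)=(t-t_0)^{n-1}/(n-1)!$. By the binomial formula, $g(t)=\lambda_\tau\cdot B(t)$, where $\lambda_\tau$ is a vector polynomial in $\tau$ of degree $n-1$. For $\eta=(C^\top)^{-1}\lambda_\tau$ one has $\bar\ph_\eta=g$, whose only zero $t_0$ is flat. The columns of $W_{t_0}(z_0)$ are independent, so hypothesis (i) of Theorem \ref{thm:nonconvex} holds.

By variation of constants, an impulse of size $s$ at time $t_0$ produces the final state
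$$
 sB(t_0)+s^2\int_{t_0}^TB(t)g(t)^2dt+O(s^3).
$$
Consequently,
$$
 \eta\cdot Q_{t_0}(1)=2\int_{t_0}^Tg(t)^3dt+\eta\cdot\der^2\psi(0)[B(t_0),B(t_0)].
$$
The first term is a positive multiple of $\tau^{3n-2}$. The second is a polynomial in $\tau$ of degree at most $3n-3$. So the sum is nonzero for some $\tau$, and hypothesis (ii) holds for one of the vectors $\eta_0=\pm\eta/|\eta|$. Thus, in every chart, $\Rea(\eps)$ is nonconvex for all small $\eps$.
\end{example}

\section{An application to set-valued optimization}\label{Sect:4}

In \cite{Poly01,Uder15}, the convexity of small images is used to derive Lagrangian conditions for localized nonconvex problems. Theorem \ref{thm:convex} allows the same separation argument to be applied to control problems in $L^p$, with $p>2$.

Let $\Gamma:\R^d\rightrightarrows\R^l$ be a multifunction with convex graph. Let $\mathcal K\subset\R^l$ be a closed, convex and pointed cone with nonempty interior, and let $\mathcal K^+$ be its positive dual cone. Consider the problem
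$$
 {\rm minimize}_{\mathcal K}\ \Gamma(F(\eps u))\quad\hbox{subject to }u\in\B_p .
 \leqno(\mathcal{SP}_\eps)
$$
Convex terminal constraints are included through the domain of $\Gamma$. A pair $(u,w)$ is feasible if $u\in\B_p$ and $w\in\Gamma(F(\eps u))$. It is {\em weakly efficient} if, moreover, $w-\inte\mathcal K$ does not meet $\Gamma(\Rea(\eps))$.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:convex}, let $\eps\in(0,\eps_0]$, and suppose that the domain of $\Gamma$ meets $\inte\Rea(\eps)$. Let $(u,w)$ be feasible, and put $y=F(\eps u)$. Then $(u,w)$ is weakly efficient if and only if there exist $w^*\in\mathcal K^+\setminus\{0\}$ and $\zeta\in\R^d$ such that:

\noindent (a) $\zeta\cdot(y'-y)+w^*\cdot(w'-w)\ge0$ for every $(y',w')\in\graph\Gamma$;

\noindent (b) either $\zeta=0$, or $(u,\zeta/|\zeta|)$ is an extremal.
\end{proposition}

\begin{proof}
Assume (a) and (b). By Theorem \ref{thm:convex}(a), $\zeta\cdot(y'-y)\le0$ for every $y'\in\Rea(\eps)$. Hence $w^*\cdot(w'-w)\ge0$ for every $w'\in\Gamma(\Rea(\eps))$, which gives weak efficiency.

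Conversely, let $(u,w)$ be weakly efficient. The set $\Rea(\eps)\times(w-\mathcal K)$ is convex by Theorem \ref{thm:convex}(b). Its interior is nonempty and does not meet $\graph\Gamma$. The two sets can therefore be separated by a vector $(\zeta,w^*)\ne0$. Since $(y,w)$ belongs to both, one obtains (a), the inclusion $w^*\in\mathcal K^+$, and the inequality $\zeta\cdot(y'-y)\le0$ on $\Rea(\eps)$. The last inequality implies (b). If $w^*=0$, then $\zeta\ne0$ separates the domain of $\Gamma$ from $\Rea(\eps)$, contrary to the assumption.
\end{proof}

The extremals can be computed by the iteration which Polyak proposed in Hilbert spaces \cite{Poly01}. Each step requires one integration of the state equation and one of the adjoint equation.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:convex}, let $\eps\in(0,\eps_0]$ and $\eta\in\Sp$. Then there is exactly one extremal $(u,\eta)$. Given any $v_0\in\B_p$, let $v_{i+1}$ maximize $\langle\ph^i,\cdot\rangle$ over $\B_p$, where $\ph^i$ is the switching function of $(v_i,\eta)$. Then
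$$
 \|v_i-u\|_1\le(M\eps)^i\,\|v_0-u\|_1,\qquad\forall i\ge0 .
$$
\end{proposition}

\begin{proof}
Existence follows from the compactness of $\Rea(\eps)$, and uniqueness from Theorem \ref{thm:convex}(a). Since $\langle\ph^i,u-v_{i+1}\rangle\le0$, inequality (\ref{eq:lingrowth}) and the bound on $\der^2F$ give
$$
 2\gamma\|u-v_{i+1}\|_1^2\le\langle\ph-\ph^i,u-v_{i+1}\rangle\le M\eps\,\|u-v_i\|_1\,\|u-v_{i+1}\|_1 .
$$
The estimate follows by induction.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AgrSac04} A.A. Agrachev and Yu.L. Sachkov, {\it Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\bibitem{Bala22} M.V. Balashov, {\it Strong convexity of reachable sets of linear systems}, Sb. Math. {\bf 213} (2022), 604--623.

\bibitem{BBPP12} I. Banakh, T. Banakh, A. Plichko and A. Prykarpatsky, {\it On local convexity of nonlinear mappings between Banach spaces}, Cent. Eur. J. Math. {\bf 10} (2012), 2264--2271.

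\bibitem{BorErd95} P. Borwein and T. Erd\'elyi, {\it Polynomials and Polynomial Inequalities}, Springer, New York, 1995.

\bibitem{ColNgu13} G. Colombo and K.T. Nguyen, {\it On the minimum time function around the origin}, Math. Control Relat. Fields {\bf 3} (2013), 51--82.

\bibitem{Felg03} U. Felgenhauer, {\it On stability of bang-bang type controls}, SIAM J. Control Optim. {\bf 41} (2003), 1843--1867.

\bibitem{Guse20} M.I. Gusev, {\it The limits of applicability of the linearization method in calculating small-time reachable sets}, Ural Math. J. {\bf 6} (2020), no. 1, 71--83.

\bibitem{Guse24} M.I. Gusev, {\it On some properties of reachable sets for nonlinear systems with control constraints in $L_p$}, Trudy Inst. Mat. Mekh. UrO RAN {\bf 30} (2024), no. 3, 99--112.

\bibitem{KleMar98} D.Y. Kleinbock and G.A. Margulis, {\it Flows on homogeneous spaces and Diophantine approximation on manifolds}, Ann. of Math. {\bf 148} (1998), 339--360.

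\bibitem{LeBoPa23} T. Lew, R. Bonalli and M. Pavone, {\it Convex hulls of reachable sets}, arXiv:2303.17674.

\bibitem{Lyap40} A.A. Lyapunov, {\it Sur les fonctions-vecteurs compl\`etement additives}, Izv. Akad. Nauk SSSR Ser. Mat. {\bf 4} (1940), 465--478.

\bibitem{Osip23} I.O. Osipov, {\it Convexity of reachable sets of quasilinear systems}, Ural Math. J. {\bf 9} (2023), no. 2, 141--156.

\bibitem{Plis75} A. Pli\'s, {\it Accessible sets in control theory}, in: International Conference on Differential Equations, Academic Press, New York, 1975, 646--650.

\bibitem{Poly01} B.T. Polyak, {\it Convexity of nonlinear image of a small ball with applications to optimization}, Set-Valued Anal. {\bf 9} (2001), 159--168.

\bibitem{Poly04} B.T. Polyak, {\it Convexity of the reachable set of nonlinear systems under $L_2$ bounded controls}, Dyn. Contin. Discrete Impuls. Syst. Ser. A {\bf 11} (2004), 255--267.

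\bibitem{Reis07} G. Rei{\ss}ig, {\it Convexity of reachable sets of nonlinear ordinary differential equations}, Autom. Remote Control {\bf 68} (2007), 1527--1543.

\bibitem{Uder13} A. Uderzo, {\it On the Polyak convexity principle and its application to variational analysis}, Nonlinear Anal. {\bf 91} (2013), 60--71.

\bibitem{Uder15} A. Uderzo, {\it Convexity of the images of small balls through perturbed convex multifunctions}, arXiv:1504.02677.

\bibitem{Uder17} A. Uderzo, {\it An extension of the Polyak convexity principle with application to nonconvex optimization}, arXiv:1710.03625.

\end{thebibliography}
}

\end{document}
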